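\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Xh}{\hat{\mathbf X}}
\newcommand{\Uh}{\hat{\mathbf U}}
\newcommand{\uh}{\hat{\mathbf u}}
\newcommand{\PP}{\mathbf P}
\newcommand{\Ph}{\hat{\mathbf P}}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathrm F}

\title{A Short Proof of the Error Bound for Robust Spectral Clustering\\
of Sub-Gaussian Mixtures with Outliers}
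\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the robust spectral clustering algorithm of Srivastava, Sarkar and
Hanasusanto, which thresholds a Gaussian kernel matrix and clusters the leading
eigenvectors of the result. Their main theorem bounds the error of the
thresholded matrix, for a sub-gaussian mixture with arbitrary outliers, at a rate
exponential in the squared signal-to-noise ratio. We prove this theorem from first
principles in under a page, using only the inequalities of Markov and Jensen and a
Gaussian integral. The separation condition and the exponent are unchanged, the
failure probability is smaller, and the constants are explicit. We also give a
self-contained proof of the resulting mis-classification bound. The original
statements need a few corrections, and we show by example that each is necessary.
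\end{abstract}

\section{Introduction}

Sub-gaussian mixture models (SGMMs) are a standard setting for the analysis of
clustering algorithms. One observes $n$ inliers in $\mathbb R^d$, each a noisy copy
of one of $r$ unknown centers, and must decide which of them share a center. The
difficulty is governed by the signal-to-noise ratio $\Delta/\sigma$, where $\Delta$
is the least distance between two centers and $\sigma$ is the noise level. When $m$
arbitrary outliers are added, methods that rely on sample means or principal
components can fail even if this ratio is large.

\citet{ssh}, henceforth SSH, proposed a simple remedy: round a Gaussian kernel
matrix to a zero--one matrix $\Xh$, and apply spectral clustering to $\Xh$. Their
main result (Theorem~1 of their paper) compares $\Xh$ with the true clustering
matrix $\X^0$. If $\Delta\ge 8\sigma\sqrt d$, then with high probability the
fraction of wrong entries is of order at most $\exp(-\Delta^2/(64\sigma^2))$, plus a
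sampling term and the outlier fraction $m/n$. Their Theorem~2 turns this into a
bound on the number of mis-classified points.

\subsection{Our Contributions}

SSH analyze $\Xh$ as the solution of a linear program. They construct a random
reference matrix, impose a strong assortativity condition, and prove three lemmas
that compare two optimization problems. They then control the reference matrix
block by block. This takes a tail bound for quadratic forms, a Bernstein inequality
for one-sample U-statistics, another for two-sample U-statistics, and a union bound
over the blocks. We use none of these. Our contributions are the following.

\begin{enumerate}
\item We prove the main theorem in two short steps. First, each pair of inliers is
misjudged with small probability. Second, the set of all pairs splits into $n$
matchings, and within a matching the errors are independent. The matchings ignore
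the cluster labels, so a single estimate handles the whole matrix.

\item The shorter proof gives more. The unspecified constants become $4$, $2$ and
$5$, the failure probability becomes $1/n$, no condition on the kernel bandwidth is
needed, and the threshold may depend on the data. We also find the largest
neighborhood radius for which the exponent $1/64$ is valid.

\item We derive the mis-classification bound without quoting an eigenvector
perturbation theorem or a $k$-means lemma. We also show that the semidefinite
variant of the algorithm needs no reference matrix either.
\end{enumerate}

\subsection{Related Work}

The closest work is that of SSH, and we know of no other proof of their theorem.
They record the closed form of $\Xh$, and their proof estimates the same two kinds
of pairwise events as ours. Their reference matrix follows the method of \citet{gv}
and \citet{mvw}. Recently, \citet{czy} obtained a bound of the same form for
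averaged kernels, again by counting corrupted entries block by block. Clustering
through the concentration of pairwise distances is much older; see \citet{ak}.

Exponential rates are also known for other estimators. Without outliers, see
\citet{fc} and \citet{giv} for semidefinite programs, and \citet{lzz} for spectral
clustering of the data matrix. With adversarial outliers, \citet{jyk} attain the
optimal exponent $1/8$ by a suitably initialized median-based iteration. These
results do not concern the matrix $\Xh$.

Each device that we use is known, and what we add is the observation that so little
suffices. Linearizing a squared norm with a Gaussian vector is the idea behind the
inequality of \citet{hkz}. Writing a dependent sum as an average of independent
sums is due to \citet[Section~5]{hoeffding}, and it underlies the U-statistic
inequalities that SSH quote. Its formulation through colorings, which permits
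non-identical summands, appears in \citet{janson} and, for edge colorings, in
\citet{ke}. In the rounding step we adapt the variational argument of
\citet[Lemma~4.2 and Corollary~4.1]{vl} and the $k$-means argument of
\citet[Lemma~5.3]{lr}. Everything we need from these sources is proved below.

\subsection{Paper Organization}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:form} describes the
algorithm in terms of a single radius. Section~\ref{sec:main} proves the two lemmas
that carry the argument and then states the results. Appendix~\ref{app:main}
combines the lemmas into the main theorem. The other appendices treat the rounding
step, the semidefinite variant and the counterexamples, and the main theorem does
not depend on them.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For matrices,
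$\langle\mathbf A,\mathbf B\rangle=\sum_{ij}A_{ij}B_{ij}$,
$\|\mathbf A\|_\F^2=\langle\mathbf A,\mathbf A\rangle$ and
$\|\mathbf A\|_1=\sum_{ij}|A_{ij}|$. The identity matrix is $\mathbf I$, the
all-ones matrix is $\mathbf E$, and $\succeq$ is the positive semidefinite order.
Statements and proofs attributed to SSH are those of the arXiv version of their
paper.

\subsection{Problem Setup}

There are $N=n+m$ points $\y_1,\dots,\y_N\in\mathbb R^d$. Each inlier
$i\in\I=[n]$ has a label $\phi_i\in[r]$, where $r\ge2$, and
$\y_i=\bmu_{\phi_i}+\bxi_i$. The noise vectors are independent and satisfy
\begin{equation}\label{eq:subg}
\E\exp(\vv^\top\bxi_i)\le\exp(\sigma^2\|\vv\|^2/2)
\qquad\text{for all }\vv\in\mathbb R^d .
\end{equation}
We treat the labels as fixed; if they are random, we condition on them. The $m$
outliers are arbitrary and may depend on the inliers.

Let $\Delta=\min_{k\ne l}\|\bmu_k-\bmu_l\|$. (SSH write $\Delta_{\min}$ and
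$\sigma_{\max}$ for $\Delta$ and $\sigma$.) The cluster
$\C_k=\{i\in\I:\phi_i=k\}$ has size $n_k$ and indicator vector
$\one_k\in\mathbb R^N$. As in SSH, we assume that $n_{\min}=\min_kn_k>r$. The true
clustering matrix is $\X^0=\sum_k\one_k\one_k^\top$, and a subscript $\I$ denotes
the restriction of a matrix to the inlier rows and columns.

\section{Robust Kernel Clustering Formulation}\label{sec:form}

Given $\theta>0$ and $\gamma\in(0,1)$, the algorithm forms the kernel matrix
$K_{ij}=\exp(-\|\y_i-\y_j\|^2/(2\theta^2))$. The program Robust-LP maximizes
$\langle\mathbf K-\gamma\mathbf E,\X\rangle$ over $\X\in[0,1]^{N\times N}$, and the
solution $\Xh$ used by SSH is the indicator of $K_{ij}>\gamma$. In other words,
\begin{equation}\label{eq:graph}
\hat X_{ij}=
\begin{cases}1&\text{if }\|\y_i-\y_j\|<\rho,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where }\rho^2=2\theta^2\log(1/\gamma).
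\end{equation}
Labels are then obtained by running $k$-means on the rows of a matrix
$\Uh\in\mathbb R^{N\times r}$ of orthonormal eigenvectors for the $r$ largest
eigenvalues of $\Xh$.

The two parameters therefore matter only through the radius $\rho$. SSH take
$\theta=\Theta(\Delta)$ and
\[
\exp\Big(-\frac{\Delta^2}{2\theta^2}\Big)<\gamma<
\exp\Big(-\frac{5\Delta^2}{32\theta^2}\Big).
\]
Their proof converts kernel values into distances as though the kernel were
$\exp(-\|\y_i-\y_j\|^2/\theta^2)$. The radii that it treats are thus
\begin{equation}\label{eq:range1}
\tfrac5{32}\Delta^2<\rho^2<\tfrac12\Delta^2 ,
\end{equation}
whereas keeping the factor $2$ in the kernel gives
\begin{equation}\label{eq:range2}
\tfrac5{16}\Delta^2<\rho^2<\Delta^2 .
\end{equation}
We analyze every radius in either range.

\section{Main Results}\label{sec:main}

Both $\Xh$ and $\X^0$ are zero--one matrices, so $\|\Xh-\X^0\|_1$ is simply the
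number of wrong entries. By \eqref{eq:graph}, an entry indexed by two inliers is
wrong when they are too far apart within a cluster or too close across clusters.
Accordingly, fix $s\ge0$ and call a pair $\{i,j\}$ of distinct inliers \emph{bad} if
\[
\phi_i=\phi_j\ \text{ and }\ \|\y_i-\y_j\|^2\ge5\sigma^2(d+s),
\qquad\text{or}\qquad
\phi_i\ne\phi_j\ \text{ and }\ \|\y_i-\y_j\|\le\Delta-2\sigma\sqrt s .
\]

\begin{lemma}\label{lem:pair}
Each pair of inliers is bad with probability at most $e^{-s}$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and put $\z=\bxi_i-\bxi_j$. By \eqref{eq:subg} and
independence, $\E e^{\vv^\top\z}\le e^{\|\vv\|^2}$ for every $\vv$.

If $\phi_i\ne\phi_j$, let $\uu$ be the unit vector along
$\bmu_{\phi_j}-\bmu_{\phi_i}$. Then
$\|\y_i-\y_j\|\ge\uu^\top(\y_j-\y_i)\ge\Delta-\uu^\top\z$, so a bad pair has
$\sqrt s\,\uu^\top\z\ge2s$. By Markov's inequality, this has probability at most
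$e^{-2s}\,\E e^{\sqrt s\,\uu^\top\z}\le e^{-s}$.

If $\phi_i=\phi_j$, a bad pair has $\|\z\|^2/5\ge d+s$. Let $\mathbf g$ be an
independent standard Gaussian vector in $\mathbb R^d$. Integrating over $\mathbf g$
and $\z$ in the two possible orders gives
\[
\E e^{\|\z\|^2/5}=\E e^{\sqrt{2/5}\,\mathbf g^\top\z}
\le\E e^{2\|\mathbf g\|^2/5}=5^{d/2}\le e^d ,
\]
and Markov's inequality again yields $e^{-s}$.
\end{proof}

Pairs that share a point are dependent, but disjoint pairs are not. This is enough
to bound the total number of bad pairs.

\begin{lemma}\label{lem:count}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, the number $W$ of bad
pairs satisfies $W\le n^2e^{-s}+n\log(1/\delta)$.
\end{lemma}

\begin{proof}
For $t\in[n]$, let $W_t$ count the bad pairs with $i+j\equiv t\pmod n$, so that
$W=\sum_tW_t$. The pairs with a given $t$ are disjoint, because $i$ determines $j$.
Hence $W_t$ is a sum of at most $n/2$ independent indicators, each of mean at most
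$e^{-s}$. By Jensen's inequality,
\[
\E e^{W/n}\le\frac1n\sum_{t=1}^n\E e^{W_t}
\le\big(1+(e-1)e^{-s}\big)^{n/2}\le\exp(ne^{-s}).
\]
Now apply Markov's inequality to $e^{W/n}$.
\end{proof}

\subsection{Estimation error}

The main theorem is Lemma~\ref{lem:count} with $\delta=1/n$ and a value of $s$ for
which every misjudged pair is bad. Appendix~\ref{app:main} makes the substitution.

\begin{theorem}[Estimation error of $\Xh$]\label{thm:main}
Suppose that $\Delta\ge8\sigma\sqrt d$ and $\sqrt{5/32}\,\Delta\le\rho<\Delta$. Put
\[
s=\frac{\Delta^2}{64\sigma^2}\quad\text{if }\rho\le\tfrac34\Delta,
\qquad\qquad
s=\frac{(\Delta-\rho)^2}{4\sigma^2}\quad\text{if }\rho>\tfrac34\Delta .
\]
Then, with probability at least $1-1/n$,
\begin{equation}\label{eq:inlier}
\|\Xh_\I-\X^0_\I\|_1\le2n^2e^{-s}+2n\log n
\le4n^2\max\Big\{e^{-s},\frac{\log n_{\min}}{n_{\min}}\Big\}.
\end{equation}
On the same event, for every choice of $m\le n$ outliers,
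\begin{equation}\label{eq:relative}
\frac{\|\Xh-\X^0\|_1}{\|\X^0\|_1}\le\frac r{n^2}\|\Xh-\X^0\|_1
\le\bar\epsilon:=2re^{-s}+5r\max\Big\{\frac{\log n_{\min}}{n_{\min}},\frac mn\Big\}.
\end{equation}
\end{theorem}

Theorem~1 of SSH asserts the outer inequalities of \eqref{eq:inlier} and
\eqref{eq:relative} with $s=\Delta^2/(64\sigma^2)$, with unspecified constants in
place of $4$, $2$ and $5$, and with the smaller success probability
$1-2r/n_{\min}$. Every radius in \eqref{eq:range1} is below $\frac34\Delta$, so
Theorem~\ref{thm:main} recovers their result in full. Our constants are absolute,
while those produced by the original proof grow without bound as $\gamma$ nears
either end of its interval.

A literal reading of the original statement goes beyond its proof in three ways.
It admits the radii \eqref{eq:range2}, for which we obtain the exponent $1/64$ only
up to $\frac34\Delta$. It defines $\sigma^2$ through second moments, although the
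proof uses \eqref{eq:subg}. Finally, it omits the assumption $m<n$ made in the
proof. The next result shows that each of these three extensions is false.

\begin{proposition}\label{prop:sharp}
The following hold even if $4$, $2$ and $5$ are replaced by arbitrary constants and
the success probability is lowered to $1-2r/n_{\min}$.
\begin{enumerate}
\item[(a)] Let $\rho=\lambda\Delta$ for a fixed $\lambda\in(\frac34,1)$. Then
\eqref{eq:inlier} can fail with $s=a\Delta^2/\sigma^2$ for every
$a>(1-\lambda)^2/4$, and in particular for $a=1/64$.
\item[(b)] If $\sigma^2$ only bounds the eigenvalues of the noise covariance, then
\eqref{eq:inlier} can fail, even for bounded noise.
\item[(c)] If $m/n$ is unrestricted, then \eqref{eq:relative} can fail.
\end{enumerate}
\end{proposition}

\begin{remark}
The event in Theorem~\ref{thm:main} depends only on the inliers and on $s$. It is
therefore the same for all $\rho\in[\sqrt{5/32}\,\Delta,\frac34\Delta]$, and within
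this interval the radius may be chosen after looking at the data.
\end{remark}

\begin{remark}
The proof gives \eqref{eq:inlier} and \eqref{eq:relative} for every $s\ge0$ with
$\sigma\sqrt{5(d+s)}\le\rho\le\Delta-2\sigma\sqrt s$. For example, if
$\Delta^2\ge27\sigma^2d$, we may take $s=\Delta^2/(27\sigma^2)$ and
$\rho=\sigma\sqrt{10s}$, since $(2+\sqrt{10})^2<27$. This improves the exponent
$1/33$ that SSH obtain by tuning $\gamma$.
\end{remark}

\subsection{Rounding error}

Let $\uh_1,\dots,\uh_N$ be the rows of $\Uh$. A $(1+\epsilon)$-approximate
$k$-means solution consists of centers $\cc_1,\dots,\cc_r\in\mathbb R^r$ and labels
$\psi_1,\dots,\psi_N\in[r]$ whose cost $\sum_i\|\uh_i-\cc_{\psi_i}\|^2$ is at most
$1+\epsilon$ times the minimum. The mis-classified points of the $k$-th cluster
form the set $\mathcal S_k=\{i\in\C_k:\psi_i\ne k\}$.

\begin{theorem}[Mis-classification error]\label{thm:round}
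Suppose that \eqref{eq:relative} holds and that
$64(2+\epsilon)\bar\epsilon\,n^2/(rn_{\min}^2)\le1$. Then the centers of any
$(1+\epsilon)$-approximate solution can be numbered so that
\begin{equation}\label{eq:round1}
\sum_{k=1}^r\frac{|\mathcal S_k|}{n_k}
\le14(2+\epsilon)\,\frac{\|\Xh-\X^0\|_1+mn_{\min}}{n_{\min}^2}
\le17(2+\epsilon)\,\frac{\bar\epsilon\,n^2}{rn_{\min}^2}.
\end{equation}
If, in addition, every row is assigned to a nearest center, then
\begin{equation}\label{eq:round2}
\sum_{k=1}^r\frac{|\mathcal S_k|}{n_k}\le72\,\frac{\|\Xh-\X^0\|_1}{n_{\min}^2}.
\end{equation}
\end{theorem}

Theorem~2 of SSH has the same condition on $\bar\epsilon$ and the bound
$64(2+\epsilon)\|\Xh-\X^0\|_1/n_{\min}^2$. That bound follows from
\eqref{eq:round1} when $m=0$, and from \eqref{eq:round2} whenever rows go to their
nearest centers. The latter can always be arranged, because it does not increase
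the cost. The error rate in terms of $\bar\epsilon$ holds for every approximate
solution, by \eqref{eq:round1}.

\begin{remark}\label{rem:nearest}
In the presence of outliers, the bound $64(2+\epsilon)\|\Xh-\X^0\|_1/n_{\min}^2$
can fail without the nearest-center rule. Outliers raise the optimal cost, and an
approximate solution can spend the resulting slack on mislabeling inliers.
Appendix~\ref{app:nearest} gives an example.
\end{remark}

\subsection{Extension to Robust-SDP}

The program Robust-SDP of SSH adds the constraint $\X\succeq\mathbf 0$ to
Robust-LP. Its solution $\Xh^{\mathrm{SDP}}$ is no longer given by
\eqref{eq:graph}, but the same count of bad pairs controls it.

\begin{proposition}\label{prop:sdp}
Suppose that $\Delta\ge8\sigma\sqrt d$, $m\le n$ and
$\sqrt{5/32}\,\Delta<\rho<\frac34\Delta$, so that
\[
\kappa:=\min\big\{e^{-5\Delta^2/(64\theta^2)}-\gamma,\
\gamma-e^{-9\Delta^2/(32\theta^2)}\big\}>0 .
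\]
Then $\|\Xh^{\mathrm{SDP}}-\X^0\|_1\le(1+1/\kappa)\,\bar\epsilon\,\|\X^0\|_1$ with
probability at least $1-1/n$.
\end{proposition}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Both $d$ and $s$ are at most $\Delta^2/(64\sigma^2)$, so
$5\sigma^2(d+s)\le\frac5{32}\Delta^2\le\rho^2$. The definition of $s$ also gives
$\rho\le\Delta-2\sigma\sqrt s$. By \eqref{eq:graph}, every wrong entry of $\Xh_\I$
therefore comes from a bad pair, and $\|\Xh_\I-\X^0_\I\|_1\le2W$.
Lemma~\ref{lem:count} with $\delta=1/n$ now gives \eqref{eq:inlier}, because
$(\log n)/n\le(\log n_{\min})/n_{\min}$ for $3\le n_{\min}\le n$. Only
$2mn+m^2\le3mn$ entries involve an outlier, and $\|\X^0\|_1=\sum_kn_k^2\ge n^2/r$.
This gives \eqref{eq:relative}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
For (a) and (b), take $d=1$, $r=2$, $\sigma=1$, centers $0$ and $\Delta\ge8$,
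independent uniform labels, and identically distributed noise. Let $q$ be the
probability that $\hat X_{12}\ne X^0_{12}$. Each pair meets fewer than $2n$ others,
so $n^{-2}\|\Xh_\I-\X^0_\I\|_1$ has variance $O(1/n)$ and converges in probability
to $q$ as $n\to\infty$. Also $n_{\min}\to\infty$ almost surely. Thus
\eqref{eq:inlier} with a constant $C$ would force $q\le Ce^{-s}$ for all
$\Delta\ge8$.

(a) Let the noise be standard Gaussian. Two points with different labels are at
distance $|\Delta-z|$, where $z\sim\mathcal N(0,2)$. This distance is less than
$\lambda\Delta$ when $(1-\lambda)\Delta<z<(1-\lambda)\Delta+1$. Hence
\[
q\ge\frac1{4\sqrt\pi}\exp\Big(-\frac{((1-\lambda)\Delta+1)^2}4\Big),
\]
which exceeds $Ce^{-a\Delta^2}$ for large $\Delta$. This radius arises from
$\theta=\Delta$ and $\gamma=e^{-\lambda^2/2}$, a choice that the literal statement
of SSH permits.

(b) Let the noise equal $\Delta$ and $-\Delta$ with probability $1/(2\Delta^2)$
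each, and $0$ otherwise, so that its variance is $1$. Take $\rho\le\frac34\Delta$.
A pair with equal labels is misjudged whenever exactly one of its two noise terms
is nonzero. Hence $q\ge\Delta^{-2}(1-\Delta^{-2})$, which exceeds
$Ce^{-\Delta^2/64}$ for large $\Delta$.

(c) If all outliers coincide, they produce $m^2$ wrong entries. The relative error
is then at least $m^2/n^2$, whereas $\bar\epsilon$ grows only linearly in $m/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}

\begin{proof}
Write $D=\|\Xh-\X^0\|_1=\|\Xh-\X^0\|_\F^2$ and $B=\bar\epsilon\,n^2/r$. The
hypotheses and the definition of $\bar\epsilon$ give
\begin{equation}\label{eq:B}
D\le B,\qquad mn_{\min}\le B/5,\qquad (2+\epsilon)B/n_{\min}^2\le1/64 .
\end{equation}

\emph{Step 1: the rows of $\Uh$ are close to their cluster means.}
Consider the rank-$r$ orthogonal projections $\PP=\sum_k\one_k\one_k^\top/n_k$ and
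$\Ph=\Uh\Uh^\top$, and put
\[
\eta:=r-\langle\PP,\Ph\rangle=\|\Uh-\PP\Uh\|_\F^2
=\|(\mathbf I-\Ph)\PP\|_\F^2=\tfrac12\|\PP-\Ph\|_\F^2 .
\]
In an orthonormal eigenbasis of $\Xh$, the diagonal entries of $\PP$ lie in $[0,1]$
and sum to $r$. Therefore $\langle\Xh,\PP\rangle\le\langle\Xh,\Ph\rangle$. Since
$\X^0\succeq n_{\min}\PP$ and $\X^0\PP=\X^0$,
\[
n_{\min}\eta\le\langle\X^0,\mathbf I-\Ph\rangle=\langle\X^0,\PP-\Ph\rangle
\le\langle\X^0-\Xh,\PP-\Ph\rangle\le\sqrt{2D\eta}.
\]
Thus $\eta\le2D/n_{\min}^2$, which is less than $1/9$ by \eqref{eq:B}.

\emph{Step 2: the cluster means are separated.}
The rows of $\PP\Uh$ equal $\bb_k=\Uh^\top\one_k/n_k$ on $\C_k$ and vanish on the
outliers. Put $a_k=n_k^{-1/2}$, so that $\|\bb_k\|\le a_k$. For $k\ne l$, the
vector $\vv=\one_k/n_k-\one_l/n_l$ satisfies $\PP\vv=\vv$, and hence
\begin{equation}\label{eq:sep}
\|\bb_k-\bb_l\|^2=\|\vv\|^2-\|(\mathbf I-\Ph)\PP\vv\|^2
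\ge(1-\eta)(a_k^2+a_l^2)\ge\tfrac49(a_k+a_l)^2 .
\end{equation}

\emph{Step 3: each mean has its own center.}
Using the centers $\bb_k$, the true labels for the inliers and the label $1$ for
the outliers costs at most
$Q:=(\sqrt\eta+\sqrt{m/n_{\min}})^2\le2\eta+2m/n_{\min}$. The given solution
therefore costs at most $(1+\epsilon)Q$. By the triangle and Cauchy--Schwarz
inequalities,
\begin{equation}\label{eq:A}
A:=\sum_{i\in\I}\|\cc_{\psi_i}-\bb_{\phi_i}\|^2
\le\big(\sqrt{(1+\epsilon)Q}+\sqrt\eta\big)^2
\le(2+\epsilon)(Q+\eta)
\le(2+\epsilon)\frac{6D+2mn_{\min}}{n_{\min}^2}.
\end{equation}
By \eqref{eq:B}, $A\le1/10$. Averaging over $\C_k$ shows that some center lies
within $\sqrt{A/n_k}\le a_k/3$ of $\bb_k$. By \eqref{eq:sep}, these centers are
distinct for different $k$. We may therefore number them so that
\begin{equation}\label{eq:centers}
\|\cc_k-\bb_k\|\le\tfrac13a_k,\qquad
\|\cc_l-\bb_k\|\ge\tfrac23(a_k+a_l)-\tfrac13a_l\ge\tfrac23a_k\quad(l\ne k).
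\end{equation}

\emph{Step 4: counting.}
By \eqref{eq:centers}, each $i\in\mathcal S_k$ contributes at least $4/(9n_k)$ to
$A$. Hence $\sum_k|\mathcal S_k|/n_k\le9A/4$, and \eqref{eq:round1} follows from
\eqref{eq:A} and \eqref{eq:B}. Under the nearest-center rule, each
$i\in\mathcal S_k$ also satisfies
\[
\tfrac23a_k-\|\uh_i-\bb_k\|\le\|\uh_i-\cc_{\psi_i}\|\le\|\uh_i-\cc_k\|
\le\|\uh_i-\bb_k\|+\tfrac13a_k .
\]
So $\|\uh_i-\bb_k\|\ge a_k/6$, and row $i$ contributes at least $1/(36n_k)$ to
$\eta=\|\Uh-\PP\Uh\|_\F^2$. Hence
$\sum_k|\mathcal S_k|/n_k\le36\eta\le72D/n_{\min}^2$.
\end{proof}

\section{Proof of Remark~\ref{rem:nearest}}\label{app:nearest}

\begin{proof}
Fix $\epsilon>0$ and $m\ge8/\epsilon$. Take two noiseless clusters of size
$h\ge\max\{m,3\}$, and place each outlier at distance at least $\Delta$ from all
other points. Then $\Xh$ differs from $\X^0$ only in the $m$ diagonal entries of
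the outliers. The hypotheses of Theorem~\ref{thm:round} hold when $h$ and
$\Delta/\sigma$ are large.

Up to an orthogonal transformation, the rows of $\Uh$ are $(h^{-1/2},0)$,
$(0,h^{-1/2})$ and $(0,0)$, each repeated at least $m$ times. For any two centers,
one of these three points is at distance at least $h^{-1/2}/2$ from both. The
optimal cost is therefore at least $m/(4h)\ge2/(\epsilon h)$. Take an optimal
solution with centers in the triangle spanned by the three points. Changing one
label raises its cost by at most $2/h$, the squared diameter of the triangle. Hence
some $(1+\epsilon)$-approximate solution splits $\C_1$. Under either numbering of
its centers, $\sum_k|\mathcal S_k|/n_k\ge1/h$, and this exceeds
$64(2+\epsilon)m/h^2$ for large $h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sdp}}

\begin{proof}
Take $s=\Delta^2/(64\sigma^2)$ and put $M_{ij}=(2X^0_{ij}-1)(K_{ij}-\gamma)$. Then
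$M_{ij}\ge-1$ always, and $M_{ij}\ge\kappa$ except at the $L=2W+2mn+m^2$ entries
that involve a bad pair or an outlier. Since $\X^0$ is feasible,
\[
\sum_{i,j}M_{ij}\,|\hat X^{\mathrm{SDP}}_{ij}-X^0_{ij}|
=\langle\mathbf K-\gamma\mathbf E,\X^0-\Xh^{\mathrm{SDP}}\rangle\le0 .
\]
The exceptional entries contribute at most $L$ to
$\|\Xh^{\mathrm{SDP}}-\X^0\|_1$, and by this inequality the others contribute at
most $L/\kappa$. As in Appendix~\ref{app:main},
$L\le\bar\epsilon\,n^2/r\le\bar\epsilon\,\|\X^0\|_1$ with probability at least
$1-1/n$.
\end{proof}

\end{document}
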